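\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\btheta}{\boldsymbol{\hat \theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\begin{center}
{\Large \textbf{\textsf{A Short Proof of the Efficiency Criterion\\[1mm]
for Collaborative Inference}}}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A network of agents estimates a mean from streaming data, each agent
averaging the estimates of its neighbors through a stochastic matrix $A$. Biau,
Bleakley, and Cadre proved that the agents are asymptotically as accurate as a
centralized estimate if and only if $A$ is irreducible, aperiodic, and
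bistochastic. We give a one-page proof of this theorem from the definitions.
Sufficiency follows from a telescoping sum of variances and one Euclidean
division, and necessity from the fact that $A$ commutes with its powers. No
eigenvalue appears, and no limit theorem for Markov chains is invoked. The same
argument gives the limiting performance of every irreducible matrix in closed
form, and the rate of convergence without a symmetry assumption.
\medskip

\noindent \emph{Index Terms} --- Collaborative estimation, distributed
averaging, bistochastic matrix, aperiodicity.
\medskip

\noindent \emph{2020 Mathematics Subject Classification}: 62F12, 68W15, 60J10.
\end{abstract}

\section{Introduction}

When observations are collected at many sites and cannot be pooled, each site
must work with its own data and the messages of a few neighbors. One would then
like to know how much accuracy is lost. Comparisons with an ideal centralized
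system have been carried out for running consensus in sensor networks
\citep{BrMaMa08} and for distributed stochastic approximation \citep{MoBiFo14}.
For the online estimation of a mean with a fixed communication matrix $A$, the
main theorem of \citet*[Theorem~3.1]{BiBlCa15} settles the question:
asymptotically nothing is lost precisely when $A$ is irreducible, aperiodic, and
bistochastic.

The original proof draws on a good part of the theory of finite Markov chains.
Reducible matrices are excluded by means of their recurrence classes. For the
others, a spectral decomposition of $A^k$ and the Perron--Frobenius theorem
express the limiting performance in terms of projectors, and the leading
projector is then identified by the convergence theorem for Markov chains.
Perron--Frobenius theory also underlies the later analysis of the same recursion
by \citet{RaJa16}, and the recent study of powers of bistochastic matrices by
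\citet{BoDoMaMo26}.

One can shorten the sufficiency part by quoting the convergence theorem at the
outset, but that theorem contains the whole difficulty. Its usual elementary
proof has three stages. An additively closed set of positive integers with
greatest common divisor $1$ is shown to contain all large integers; from this,
some power of $A$ is shown to have positive entries; and a contraction or a
coupling is then iterated on that power \citep[see][Proposition~1.7 and
Theorem~4.9]{LePe17}. \citet{Bi22} surveys the known proofs, \citet{St12} gives
one based on compact semigroups, and \citet{Fo26} carries the contraction stage
to general state spaces. Alternatively, one may locate the complex eigenvalues of
$A$ and appeal to the Jordan form or to the spectral radius formula.

The sufficiency proof given here needs none of these steps. It rests on one
observation: if agent $i$ listens to agent $j$, then row $i$ of $A^{k+1}$ equals
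row $j$ of $A^k$, up to an error that is square-summable in $k$. Crossing an edge
thus amounts to shifting time by one unit, and the definition of aperiodicity can
be applied as it stands.

The ingredients have a history. Proving the convergence of a chain through a
monotone functional is the idea of \citet{Re61}, who used relative entropy. Exact
formulas for the decrease of a sum of squares are a standard tool in distributed
averaging; see \citet{NeOlOzTs09}, who apply them to matrices with a positive
diagonal, and \citet{ToNe14} for weighted sums. The comparison of a chain with its
time shift is familiar from the zero--two law of \citet{OrSu70}. Closest to our
argument is the classical fact that an eigenvector whose eigenvalue $\lambda$ has
modulus $1$ is multiplied by $\lambda$ across each edge of an irreducible chain
\citep{Wi50}, which in the bistochastic case can be read off a sum of squares
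\citep[e.g.,][Lemma~3.1]{VeGi26}. Our contribution is to let the time shift play
the part of $\lambda$, so that the reasoning applies directly to the rows of $A^k$
and controls the very series that measures the statistical loss. We are not aware
of an earlier proof along these lines. The limiting behavior of $A^k$ that it
yields is of course classical.

The paper is organized as follows. Section~2 recalls the model. Section~3 states
the efficiency criterion and the limiting performance of an arbitrary irreducible
network, and Section~4 deals with rates. All proofs are in Section~5, where
Subsections~\ref{p1} and~\ref{p2} make up the entire proof of the main theorem.
The results of \citet{BiBlCa15} on Ramanujan graphs and on communication delays
are not revisited.

\section{The model}

We keep the setting of \citet{BiBlCa15}. There are $N\geq 2$ agents, and at each
time $t\geq 1$ agent $i$ observes a real random variable $X_t^{(i)}$. All these
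variables are independent and identically distributed, with mean $\theta$ and
variance $\sigma^2\in(0,\infty)$. We write
$\bX_t=(X_t^{(1)},\hdots,X_t^{(N)})^\top$ and $\mathbf 1=(1,\hdots,1)^\top$. For a
vector or a matrix, $\|\cdot\|^2$ is the sum of the squares of the entries.

Communication is governed by an $N\times N$ stochastic matrix $A=(a_{ij})$, so
that $a_{ij}\geq 0$ and $A\mathbf 1=\mathbf 1$. The vector of the agents'
estimates starts from $\btheta_1=\bX_1$ and evolves by
\begin{equation}
\label{recursion}
\btheta_{t+1}=\frac{t}{t+1}A\btheta_t+\frac{1}{t+1}\bX_{t+1},\quad t\geq 1.
\end{equation}
The benchmark is the average $\bar{\mathbb X}_{Nt}$ of all $Nt$ observations made
up to time $t$, and the network is judged by its \emph{performance ratio}
$$\tau_t(A)=\frac{\mathbb E\|(\bar{\mathbb X}_{Nt}-\theta)\mathbf 1\|^2}
{\mathbb E\|\btheta_t-\theta\mathbf 1\|^2}.$$

Three properties of $A$ will matter. The matrix is \emph{bistochastic} if its
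columns also add up to $1$. It is \emph{irreducible} if, for all $i$ and $j$, some
$\ell\geq 0$ satisfies $(A^\ell)_{ij}>0$. Finally, call $\ell\geq 1$ a
\emph{return time} if $(A^\ell)_{11}>0$. An irreducible matrix has return times
(go from agent~$1$ to agent~$2$ and back). Their greatest common divisor is its
\emph{period}, and the matrix is \emph{aperiodic} when the period is $1$. Agent~$1$
is singled out for convenience only, and any other could be used throughout.

\section{Convergence of the performance ratio}

Let $J=\mathbf 1\mathbf 1^\top/N$ be the matrix of full communication. Our
starting point is that the loss of accuracy is the mean squared distance from the
powers of $A$ to $J$.

\begin{lem}
\label{identity}
For every stochastic matrix $A$ and every $t\geq 1$,
$$\frac{1}{\tau_t(A)}=\frac1t\sum_{k=0}^{t-1}\|A^k\|^2
=1+\frac1t\sum_{k=0}^{t-1}\|A^k-J\|^2.$$
\end{lem}

The first equality is a variance computation, found in the proof of
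Proposition~3.1 of \citet{BiBlCa15} and redone below. We can now state the main
theorem.

\begin{theo}[Biau, Bleakley, and Cadre]
\label{main}
For a stochastic matrix $A$, the following are equivalent:
\begin{enumerate}[$(i)$]
\item $\lim_{t\to\infty}\tau_t(A)=1$;
\item $A$ is irreducible, aperiodic, and bistochastic.
\end{enumerate}
\end{theo}

Neither symmetry nor a positive diagonal is assumed. In this generality, a round
of messages need not reduce the disagreement between agents at all. For example,
\begin{equation}
\label{example}
H=\frac12\begin{pmatrix}0&2&0\\1&0&1\\1&0&1\end{pmatrix}
\end{equation}
satisfies $(ii)$, yet maps the centered vector $(-1,2,-1)^\top$ to
$(2,-1,-1)^\top$, which has the same norm. This is why contraction arguments have
to pass to a power of $A$. Our proof only uses the fact that the total decrease of
the squared norm, over all rounds, is finite.

Run with weights, the same proof also tells us what is lost when an irreducible
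matrix fails to satisfy $(ii)$. This complement plays no part in the proof of
Theorem~\ref{main}.

\begin{pro}
\label{limit}
Let $A$ be irreducible with period $d$, and let $\bmu$ be a probability row vector
such that $\bmu A=\bmu$. Then
$$\lim_{t\to\infty}\tau_t(A)=\frac{1}{dN\|\bmu\|^2}.$$
\end{pro}

Thus periodicity costs a factor $d$, and a nonuniform stationary distribution a
factor $N\|\bmu\|^2$. The case $d=1$ is Proposition~3.2 of \citet{BiBlCa15}. For
general $d$, the formula evaluates the limit that their Lemma~3.1 expresses
through spectral projectors.

\section{Convergence rates}

Lemma~\ref{identity} suggests introducing
$$\mathscr S(A)=\sum_{k\geq 0}\|A^k-J\|^2\quad\mbox{and}\quad
\mathscr R_t(A)=\sum_{k\geq t}\|A^k-J\|^2.$$
We prove sufficiency in Theorem~\ref{main} by showing that $\mathscr S(A)$ is
finite, so the rate comes with no further work.

\begin{theo}
\label{rate}
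Let $A$ be irreducible, aperiodic, and bistochastic. Then $\mathscr S(A)<\infty$
and, for every $t\geq 1$,
$$1-\frac{\mathscr S(A)}{t}\leq\tau_t(A)\leq 1-\frac{\mathscr S(A)}{t}
+\frac{\mathscr R_t(A)}{t}+\Big(\frac{\mathscr S(A)}{t}\Big)^2.$$
In particular, $t(1-\tau_t(A))\to\mathscr S(A)$. If moreover $A$ is symmetric, with
eigenvalues $1,\gamma_2,\hdots,\gamma_N$, then
$\Gamma=\max_{\ell\geq 2}|\gamma_\ell|<1$,
$$\frac{1}{\tau_t(A)}=1+\frac1t\sum_{\ell=2}^N
\frac{1-\gamma_\ell^{2t}}{1-\gamma_\ell^2},\qquad
\mathscr S(A)=\sum_{\ell=2}^N\frac{1}{1-\gamma_\ell^2},$$
and $\mathscr R_t(A)\leq\Gamma^{2t}\mathscr S(A)$.
\end{theo}

The symmetric case is Theorem~4.1 of \citet{BiBlCa15}, where $\mathscr S(A)$ is
defined as the sum over eigenvalues. For directed networks it is the series that
gives the right constant. Indeed, the matrix in (\ref{example}) has
$H^k-J=(-1/2)^{k-1}(H-J)$ for $k\geq 1$ and $\|H-J\|=1$, whence
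$\mathscr S(H)=2+4/3$, while its nontrivial eigenvalues $0$ and $-1/2$ would give
$1+4/3$.

\section{Proofs}

\subsection{Proof of Lemma \ref{identity}}
\label{p1}

Since $A\mathbf 1=\mathbf 1$, induction on (\ref{recursion}) gives
$$t(\btheta_t-\theta\mathbf 1)=\sum_{k=0}^{t-1}A^k(\bX_{t-k}-\theta\mathbf 1).$$
The observations are uncorrelated with variance $\sigma^2$, so the denominator of
$\tau_t(A)$ is $\sigma^2t^{-2}\sum_{k<t}\|A^k\|^2$. Its numerator is $\sigma^2/t$,
and the first equality follows. For the second, the entries of $A^k$ add up to $N$,
so expanding the square yields $\|A^k-J\|^2=\|A^k\|^2-2+1$.

\subsection{Proof of Theorem \ref{main}}
\label{p2}

{\bf Sufficiency.} Assume $(ii)$, and let $r_i(k)$ be the $i$-th row of $A^k$.
Since $r_i(k+1)=\sum_j a_{ij}r_j(k)$ is a weighted mean, the variance formula reads
\begin{equation}
\label{variance}
\sum_{j}a_{ij}\|r_j(k)-r_i(k+1)\|^2=\sum_{j}a_{ij}\|r_j(k)\|^2-\|r_i(k+1)\|^2.
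\end{equation}
Sum over $i$. As the columns of $A$ add up to $1$, the right-hand side becomes
$\|A^k\|^2-\|A^{k+1}\|^2$, which telescopes in $k$. Hence
\begin{equation}
\label{energy}
\sum_{i,j}a_{ij}\sum_{k\geq 0}\|r_j(k)-r_i(k+1)\|^2\leq\|A^0\|^2=N.
\end{equation}

For sequences of vectors, write $u\sim v$ if $\sum_k\|u(k)-v(k)\|^2<\infty$, and let
$T$ be the shift, $(Tu)(k)=u(k+1)$. Square-summable sequences form a vector space
stable under $T$, so $\sim$ is an equivalence relation that respects $T$ and linear
combinations. By (\ref{energy}), $Tr_i\sim r_j$ whenever $a_{ij}>0$. Following a
path of length $\ell$, we get
\begin{equation}
\label{path}
T^\ell r_1\sim r_j\quad\mbox{whenever }(A^\ell)_{1j}>0.
\end{equation}

In particular, $T^\ell r_1\sim r_1$ for every return time $\ell$. Let $p$ be the
least positive integer with $T^pr_1\sim r_1$. If a return time $\ell$ leaves the
remainder $m$ on division by $p$, then $T^mr_1\sim T^\ell r_1\sim r_1$, so $m=0$.
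Thus $p$ divides all return times, and $p=1$ by aperiodicity.

Irreducibility and (\ref{path}) now give $r_j\sim r_1$ for all $j$. Each $r_j$ is
therefore equivalent to the average $\frac1N\sum_i r_i$, which is the constant
sequence $\mathbf 1^\top/N$ because $\mathbf 1^\top A^k=\mathbf 1^\top$. This says
that $\sum_k\|A^k-J\|^2<\infty$, and $(i)$ follows from Lemma~\ref{identity}.
\medskip

\noindent{\bf Necessity.} Assume $(i)$. By Lemma~\ref{identity}, the averages of the
nonnegative numbers $\|A^k-J\|^2$ tend to $0$, so $A^k\to J$ along a subsequence.
Along that subsequence,
$$JA=\lim A^{k+1}=AJ=J.$$
The equality $JA=J$ means that $A$ is bistochastic. Moreover, $A^k$ and $A^{k+1}$
both approach $J$, so for some $k\geq 1$ all their entries are positive. Hence $A$
is irreducible, and its period, which divides $k$ and $k+1$, is $1$.

\subsection{Proof of Proposition \ref{limit}}

We keep the notation of the previous proof. Every $\mu_j$ is positive, by
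irreducibility and the inequality $\mu_j\geq\mu_i(A^\ell)_{ij}$. Multiply
(\ref{variance}) by $\mu_i$ before summing over $i$. Since $\bmu A=\bmu$, the
right-hand side becomes $E_k-E_{k+1}$, where $E_k=\sum_i\mu_i\|r_i(k)\|^2$, and
telescopes again. So (\ref{path}) still holds, and $p$ still divides all return
times. Therefore $p$ divides $d$, and $T^dr_1\sim r_1$.

Set $s_i=r_i+Tr_i+\cdots+T^{d-1}r_i$. Then $Ts_1-s_1=T^dr_1-r_1$, so $Ts_1\sim s_1$.
Given $j$, choose $\ell$ with $(A^\ell)_{1j}>0$; by (\ref{path}),
$s_j\sim T^\ell s_1\sim s_1$. Each $s_j$ is thus equivalent to $\sum_i\mu_is_i$,
which is the constant sequence $d\bmu$. In particular, $s_j(k)\to d\bmu$.

Next, suppose that $(A^k)_{ij}$ and $(A^{k'})_{ij}$ are both positive. Choose $\ell$
and $\ell'$ with $(A^\ell)_{1i}>0$ and $(A^{\ell'})_{j1}>0$. Then $d$ divides
$\ell+k+\ell'$ and $\ell+k'+\ell'$, hence $k-k'$. It follows that the vectors
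$r_i(k),\hdots,r_i(k+d-1)$ have disjoint supports, and so, as $k\to\infty$,
$$\sum_{m=0}^{d-1}\|A^{k+m}\|^2=\sum_{i=1}^N\|s_i(k)\|^2\to Nd^2\|\bmu\|^2.$$
Cut the sum $\sum_{k<t}\|A^k\|^2$ into $\lfloor t/d\rfloor$ blocks of length $d$ and
a remainder, which is at most $dN$. Lemma~\ref{identity} and Ces\`aro's lemma then
give $1/\tau_t(A)\to dN\|\bmu\|^2$.

\subsection{Proof of Theorem \ref{rate}}

We saw in Subsection~\ref{p2} that $\mathscr S(A)<\infty$, so $\mathscr R_t(A)\to 0$.
By Lemma~\ref{identity}, $\tau_t(A)=1/(1+x)$ with
$x=(\mathscr S(A)-\mathscr R_t(A))/t$. The two bounds follow from
$0\leq x\leq\mathscr S(A)/t$ and $1-x\leq 1/(1+x)\leq 1-x+x^2$.

If $A$ is symmetric, take an orthonormal basis of eigenvectors starting with
$\mathbf 1/\sqrt N$. In this basis $A^k-J$ is diagonal with entries
$0,\gamma_2^k,\hdots,\gamma_N^k$ (where $0^0=1$), so
$$\|A^k-J\|^2=\sum_{\ell=2}^N\gamma_\ell^{2k}.$$
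The finiteness of $\mathscr S(A)$ forces $\Gamma<1$. Summing these geometric
sequences over $k<t$, over $k\geq 0$, and over $k\geq t$ gives the three remaining
claims.

\end{document}
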